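# On the Hardness of Learning to Stabilize Linear Systems with a Bank of Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. [2] exhibited linear systems that are easy to identify, but for which learning a stabilizing static gain takes exponentially many samples. Their pair of systems becomes easy if the learner may return two gains, may return one dynamic controller, or is content with success probability $1/2$. We prove lower bounds that survive all three relaxations. Fix the number of inputs, and take any state matrix of bounded norm whose unstable entropy grows linearly with the dimension $n$. Exponentially many samples are then needed even to produce a bank of $e^{o(n^2)}$ dynamic controllers, one of which is stabilizing. Under a hard subexponential bound on the input energy, a single learned controller is stabilizing with probability $e^{-\Omega(n^2)}$. For single-input systems we prove matching upper bounds, and we also treat supervisors that switch freely among static gains. On the family of [2], we raise the lower bound from order $((r-1)/2v)^{2n}$ to the optimal order $(r/v)^{2n}$, for controllers of any order.

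## I. Introduction

Many methods of learning-based control start from a stabilizing controller, which itself has to be obtained from data. When the data do not single out such a controller, a standard remedy is to prepare a bank of candidates and let a supervisor choose among them online [4], [6]. A finite bank suffices for every compact set of stabilizable systems [5]. We ask how much data a bank can save.

Statistical limits for a single controller were first proved by Tsiamis et al. [1], using degenerate noise that makes identification hard. Zeng et al. [2] removed the degeneracy. For a chain with one unstable pole $r$ and coupling $v<(r-1)/2$, they found two exponentially close systems that no static gain co-stabilizes. They deduced that failure probability $\delta<1/2$ requires

$$N\ge \frac{\sigma_w^2}{2\sigma_u^2}\Big(\frac{r-1}{2v}\Big)^{2n}\log\frac1{3\delta}\tag{1}$$

samples. Recently, Zeng, Ozay and Sznaier [3, Thm. 3] showed that a dynamic controller does co-stabilize this pair. They also gave a pair that resists dynamic feedback, but its members are a constant distance apart. They left open how controller memory affects sample complexity.

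No argument based on two systems can handle a bank of two controllers. We instead bound the *volume* of the set of systems stabilized by one controller of arbitrary order. This gives a trade-off between samples and bank size, together with a strong converse (Theorem 1). For single-input systems it gives a two-sided formula for the smallest bank (Theorem 2). A separate argument covers arbitrary switching, and hence a class of nonlinear adaptive controllers (Theorem 3).

Several earlier ideas are related. Gain-margin limits for linear controllers are classical [8], and the product of the unstable poles governs the tolerable sector uncertainty [9]. Fam [10] computed the volume of the set of stable polynomials. Preiss and Sukhatme [7] studied covering numbers for near-optimal control of families of LQR problems. The one-frequency case of our volume argument resembles the classical use of the angle subtended by a subset of the real line [13]. Theorem 3 uses the volume counting behind data-rate theorems [11], whose versions for uncertain plants appear in [12]. Our change-of-measure step follows [1], [2].

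**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $[a]_+=\max(a,0)$. Entries are written $x^{(i)}$ and $B^{(i,j)}$, and $e_i$ is the $i$th unit vector. The submatrix of $Y$ with rows $I$ and columns $I'$ is $Y[I,I']$. The cube $\mathcal Q(B_0,\epsilon)$ consists of the matrices whose entries are within $\epsilon/2$ of those of $B_0$. Logarithms are natural.

## II. Problem Setup and Preliminary Notions

As in [2], the data come from one trajectory of

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and i.i.d. noise $w_t\sim\mathcal N(0,\sigma_w^2I_n)$. We reveal $A$ to the learner, which only strengthens the lower bounds. A class $\mathcal C_n$ is then a set of input matrices $B$. Identifying $B$ is a linear regression and is easy.

A *controller* is a linear time-invariant system of any finite order,

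$$\xi_{t+1}=F\xi_t+Gx_t,\qquad u_t=H\xi_t+Kx_t .$$

It *stabilizes* $B$ if $\rho(D(B))<1$, where

$$D(B)=\begin{bmatrix}A+BK&BH\\ G&F\end{bmatrix}.$$

**Definition 1.** An *algorithm with bank size $L$* chooses each of $u_0,\dots,u_{N-1}$ as a measurable, possibly randomized, function of the observations so far. It then returns $L$ controllers. The bank *succeeds at $B$* if at least one member stabilizes $B$. We write $\mathbb P_B$ for the law of the data and the bank when the true input matrix is $B$, and $s(B)$ for the $\mathbb P_B$-probability of success at $B$.

The setting of [2] is $L=1$ with a controller of order zero. The learning requirement is

$$\inf_{B\in\mathcal C_n}s(B)\ge1-\delta.\tag{2}$$

We use two input budgets. The first is that of [1], [2]. The second is used only for the strong converse.

**Assumption 1.** $\mathbb E_B\|u_t\|^2\le\sigma_u^2$ for all $t$ and all $B\in\mathcal C_n$.

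**Assumption 2.** $\sum_{t<N}\|u_t\|^2\le N\sigma_u^2$ on every trajectory.

We abbreviate

$$E=\frac{N\sigma_u^2}{\sigma_w^2},\qquad \ell(\delta)=\log\frac1{4\delta(1-\delta)}.$$

**Problem 1.** For which pairs $(N,L)$ can (2) be met? How small is the success probability when $N$ is too small?

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$ of modulus greater than one, with multiplicity, and assume $d\ge1$. The *unstable entropy* is $h=\sum_i\log|\lambda_i|$. Choose $Z\in\mathbb R^{d\times n}$ with orthonormal rows such that $ZA=A_uZ$, where $A_u$ has eigenvalues $\lambda_1,\dots,\lambda_d$.

**Definition 2.** For $\gamma>0$, let

$$W(B)=\sum_{t\ge1}(A_u^{-t}ZB)(A_u^{-t}ZB)^\top,\qquad P(B)=Z^\top W(B)^{-1}Z,$$

$$J(B,\gamma)=\frac1{2p}\log\det\big(I_n+\gamma^2P(B)\big).$$

We set $J=\infty$ if $W(B)$ is singular.

The matrix $P(B)$ is the Riccati solution for minimum-energy control. Any input that drives the noise-free state from $x$ to zero satisfies

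$$Zx=-\sum_{t\ge0}A_u^{-t-1}ZBu_t,\tag{3}$$

and $x^\top P(B)x$ is the least value of $\sum_t\|u_t\|^2$ subject to (3).

## III. Hard to Learn Banks of Controllers

Our first proposition takes the place of the pairwise obstruction in [2]. It holds for every $A$, and it does not depend on the order of the controller.

**Proposition 1.** Let $\mathcal S$ be the set of input matrices stabilized by a fixed controller, and let $B$ be uniform on $\mathcal Q(B_0,\epsilon)$. Then

$$\mathbb E\Big[\mathbf 1_{\mathcal S}(B)\,\exp J\Big(B,\frac{\epsilon}{5n^2}\Big)\Big]\le e .$$

The proof, in Appendix A, maps $B$ to the phases of the closed-loop characteristic polynomial at several frequencies. On suitable slices this map is injective wherever it is regular, so its Jacobian has a bounded integral. Stability forces the Jacobian to be large on average over the frequencies.

Next we show that $J$ grows quadratically in the entropy. No assumption on controllability or eigenvectors is needed.

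**Proposition 2.** If $\|A\|,\|B\|\le M$ and $0<\gamma\le1$, then

$$J(B,\gamma)\ge\frac{\big[h/p-\log(\sqrt2M/\gamma)\big]_+^2}{2\log M}.$$

The proof is in Appendix B. The third proposition, proved in Appendix C, converts volume bounds into statistical bounds.

**Proposition 3.** Let $B_0\in\mathcal C_n$, and let $\nu$ be a probability measure on $\{B\in\mathcal C_n:\|B-B_0\|\le\Delta\}$.

(a) Suppose that every possible bank succeeds on a set of $\nu$-measure at most $1/2$. Under Assumption 1, requirement (2) with $0<\delta<1/2$ implies $E\ge\ell(\delta)/\Delta^2$.

(b) Suppose that every controller stabilizes a set of $\nu$-measure at most $e^{1-J_*}$, where $J_*\ge0$. If Assumption 2 holds and $E\Delta^2\le2$, then $\int s\,d\nu\le L\exp(-J_*+2\sqrt{J_*})$.

Together, these propositions give the main result.

**Theorem 1.** Let $\mathcal C_n$ contain a cube $\mathcal Q(B_0,\epsilon_0)$ with $\epsilon_0\le1$. Suppose that $\|A\|\le M$ and that $\|B\|\le M$ on this cube. Consider any algorithm with bank size $L$.

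(a) Put

$$\Lambda=\frac hp-\sqrt{2\log M\,\log(6L)},$$

and suppose that $8Mn^2e^{-\Lambda}\le\epsilon_0$. Under Assumption 1, requirement (2) with $0<\delta<1/2$ implies

$$N\ge\frac{\sigma_w^2}{\sigma_u^2}\,\frac{e^{2\Lambda}}{16M^2n^5p}\,\ell(\delta).$$

(b) Under Assumption 2, the average of $s(B)$ over the cube is at most $L\exp(-J_*+2\sqrt{J_*})$, where

$$J_*=\frac{\Big[h/p-\log\big(8Mn^2(\sqrt{npE}+1/\epsilon_0)\big)\Big]_+^2}{2\log M}.$$

The proof is in Appendix D. To interpret the theorem, fix $M,p,\delta,\sigma_u,\sigma_w$, let $h\ge cn$ for a constant $c>0$, and let $1/\epsilon_0$ be polynomial in $n$. By (a), every bank of size $e^{o(n^2)}$ needs $e^{(2-o(1))h/p}$ samples. By (b), a single controller learned from $e^{o(n)}$ samples is stabilizing with probability at most

$$\exp\Big(-(1-o(1))\frac{h^2}{2p^2\log M}\Big).$$

This bound is an average over an arbitrary cube, so the hardness is not confined to specially chosen input matrices.

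For a single input, $J$ also governs what can be achieved. Suppose that $(A,B_0)$ is stabilizable, so that $(A_u,ZB_0)$ is controllable. There is then a finite $\kappa$ such that

$$\|f(A_u)\|\le\kappa\|f(A_u)ZB_0\|$$

for all real polynomials $f$. Put $\Gamma=\sum_{i\le d}(|\lambda_i|+1)/(|\lambda_i|-1)$.

**Theorem 2.** Let $p=1$, let $(A,B_0)$ be stabilizable, and let $A$ have no eigenvalue on the unit circle. Take $\mathcal C_n=\{B:\|B-B_0\|\le1/(2\kappa)\}$ and $0<\delta\le1/8$, and put

$$\theta=\min\Big\{\frac1\kappa,\sqrt{\frac{\log(1/\delta)}E}\Big\}.$$

Let $L^*$ be the smallest bank size for which (2) can be met with $N$ samples under Assumption 1. Then

$$J\Big(B_0,\frac{\theta}{8n^{5/2}}\Big)-\log6\ \le\ \log L^*\ \le\ J\big(B_0,\,24n\sqrt\Gamma\,\theta\big).$$

The upper bound is achieved with the constant input $u_t=\sigma_u$ and static gains.

The proof is in Appendix E. Thus $L^*$ behaves like $\det(I+\theta^2P(B_0))^{1/2}$, up to rescaling $\theta$ by a polynomial in $n$ and $\Gamma$. On these classes, neither controller memory nor adaptive exploration improves on this by more than such a rescaling and a factor of $6$.

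A supervisor might stabilize a system by switching even when no member of its bank is stabilizing. We therefore also consider a much weaker notion of success.

**Definition 3.** A *switching bank* of size $L$ offers $L$ affine laws $u=K_{t,l}x+c_{t,l}$ at each time $t$. It *succeeds at $B$* if, for a set of initial states of positive Lebesgue measure, some sequence of choices keeps the noise-free trajectory bounded.

The choices may depend on $B$ and on the initial state. The definition therefore covers every switching logic, whatever it remembers or learns online.

**Theorem 3.** Let $p=1$, $d=n$, $h>1$ and $B_0\neq0$. Suppose that $\epsilon=22Lhe^{-h}\le1$ and that $\mathcal C_n$ contains $B_0/\zeta$ for all $1\le\zeta\le1+\epsilon$. Consider an algorithm that satisfies Assumption 1 and returns a switching bank of size $L$. Then (2) with $0<\delta<1/2$ implies

$$N\ge\frac{\sigma_w^2}{\sigma_u^2}\Big(\frac{e^{h}}{22Lh\|B_0\|}\Big)^2\ell(\delta).$$

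The proof is in Appendix F.

## IV. Examples

We evaluate the bounds analytically on two families. The proofs are in Appendix G.

### A. The Chain of Zeng et al.

Let $n\ge2$, $r>1$ and $v>0$. The family of [2] is

$$A=re_1e_1^\top+v\sum_{i<n}e_ie_{i+1}^\top,\qquad B(b)=be_1+ve_n,\quad b\ge0 .$$

Put $\beta=v^n/r^{n-1}$ and $c=10/\sqrt{r^2-1}$.

**Corollary 1.** Let $\mathcal C_n$ contain $B(b)$ for $0\le b\le\beta e^{cL}$. Under Assumption 1, requirement (2) with bank size $L$ and $0<\delta<1/2$ implies

$$N\ge\frac{\sigma_w^2}{\sigma_u^2}\,\frac{e^{-2cL}}{r^2}\Big(\frac rv\Big)^{2n}\ell(\delta).$$

Conversely, on $\{B(b):b\ge0\}$, one learned static gain meets (2) once $E\ge2(r/v)^{2n}\log(1/\delta)$.

For fixed $r,L,\delta$, this exceeds (1) by a factor of order $(2r/(r-1))^{2n}$. It also extends hardness from $v<(r-1)/2$ to the exact range $v<r$. Since controllers of every order are allowed, it answers the question of [3] for this family.

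For large $n$, the segment joining the two systems of [2] contains the required interval. By [3, Thm. 3], its two endpoints alone would not suffice.

**Remark 1.** For fixed $v<r$, a bank of $O(n)$ gains covers all $0\le b\le1$ without any data. Resisting large banks therefore requires a different family.

### B. The Cyclic Shift

Let $A=rU$, where $r>1$ and $Ue_i=e_{i+1}$ with indices modulo $n$. Let

$$\mathcal C_n=\{B\in\mathbb R^n:\|B-e_1\|\le1/(2\sqrt n)\}.$$

**Corollary 2.** Fix $r>1$, $0<\delta\le1/8$ and $0\le\alpha<1$, and let $E=\Theta(r^{2\alpha n})$.

(a) The smallest bank meeting (2) under Assumption 1 satisfies

$$\log L^*=\tfrac12(1-\alpha)^2n^2\log r+O(n\log n).$$

(b) For $L=1$ under Assumption 2, the best achievable value of $\inf_Bs(B)$ is

$$\exp\big(-\tfrac12(1-\alpha)^2n^2\log r+O(n\log n)\big).$$

(c) The smallest switching bank meeting (2) under Assumption 1 has size $r^{(1-\alpha)n}$, up to a factor polynomial in $n$.

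Here $h=n\log r$, and we may take $M=r$ for large $n$. Hence, for $p=1$, the leading constants in the exponents of Theorems 1(a), 1(b) and 3 cannot be improved.

**Remark 2.** The strong converse needs the hard budget. Under Assumption 1, the learner may apply the input $\sigma_u/\sqrt q$ with probability $q$ and zero otherwise. For the cyclic shift, Theorem 2 with a suitable $q=r^{-2n}/\mathrm{poly}(n)$ then gives a single gain with success probability at least $7q/8$.

## V. Conclusion and Future Work

Learning to stabilize remains exponentially hard with controller memory, with very large banks, and at very low confidence. The cause is that the set stabilized by one controller has small volume, as measured by the minimum-energy Riccati matrix.

Our upper bounds concern a single input and a known state matrix. We do not claim that the dependence on $p$ in Theorem 1 is sharp. It also remains open whether the quadratic exponent persists for linear time-varying controllers, and how Theorem 3 changes when the switched laws have memory.

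## Appendix

### A. Proof of Proposition 1

Fix a controller. Its stabilized set $\mathcal S$ is open. For $B\in\mathcal S$, put

$$\tau_t(B)=[K\ \ H]\,D(B)^t\,[I_n\ \ 0]^\top\in\mathbb R^{p\times n},$$

and let $\tau_t^j$ be its $j$th row. The noise-free closed loop started at $(x,0)$ applies the inputs $u_t=\tau_tx$, which decay geometrically.

Let $\mathcal H\subset\ell_2$ be the real span of the sequences $t\mapsto(A_u^{-t-1})^{(i,l)}$, $t\ge0$. By the Cayley–Hamilton theorem, these sequences satisfy a common recurrence of order $d$. Hence $d'=\dim\mathcal H\le d$. Fix an orthonormal basis $\phi_1,\dots,\phi_{d'}$ of $\mathcal H$, which does not depend on $B$. Let $Y_j(B)\in\mathbb R^{d'\times n}$ have $i$th row $\sum_t\phi_{i,t}\tau_t^j(B)$.

**Lemma 1.** For $B\in\mathcal S$, the matrix $W(B)$ is invertible and $P(B)\preceq\sum_{j=1}^pY_j^\top Y_j$.

*Proof.* For every $x$, the input $u_t=\tau_tx$ satisfies (3). Since $Z$ is onto, $W(B)$ is invertible.

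Each coordinate of the right side of (3) is a sum of inner products of the input channels with elements of $\mathcal H$. Projecting every channel onto $\mathcal H$ therefore preserves (3). The projected input has energy $\sum_j\|Y_jx\|^2$, which must be at least $x^\top P(B)x$. ∎

The next lemma uses Andréief's identity [15]. For real $f_i,g_l\in L^2(\mu)$ with $1\le i,l\le k$, it states that

$$\det\Big[\int f_ig_l\,d\mu\Big]=\frac1{k!}\int\det[f_i(\omega_a)]\,\det[g_l(\omega_a)]\,d\mu^{\otimes k}(\omega).\tag{4}$$

**Lemma 2.** Fix $j$ and sets $I\subseteq\{1,\dots,d'\}$ and $I'\subseteq\{1,\dots,n\}$ of size $k\ge1$. Let $y=(B^{(l,j)})_{l\in I'}$ vary, and freeze all other entries of $B$. Then

$$\int_{\mathbb R^k}\mathbf 1_{\mathcal S}(B)\,\big|\det Y_j(B)[I,I']\big|\,dy\le\frac{(\sqrt2\pi)^k}{\sqrt{k!}}.$$

*Proof.* Let $q(y,z)=\det(\mathrm{Id}-zD(B))$. Column $j$ of $B$ enters $D(B)$ through a rank-one term with a fixed row factor, so $q$ is affine in $y$. For $B\in\mathcal S$ and $|z|=1$ we have $q\ne0$, and Jacobi's formula gives

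$$\frac1q\frac{\partial q}{\partial B^{(l,j)}}=-\sum_{t\ge0}z^{t+1}\tau_t^{(j,l)} .$$

Taking imaginary parts at $z=e^{\mathrm i\omega}$, the corresponding derivative of $\arg q$ is $-g_l(y,\omega)$, where

$$g_l(y,\omega)=\sum_{t\ge0}\tau_t^{(j,l)}\sin((t+1)\omega).$$

Fix $\omega_1,\dots,\omega_k$. On the slice of $\mathcal S$, define the smooth map

$$\Phi(y)=\big(\arg q(y,e^{\mathrm i\omega_a})\bmod\pi\big)_{a\le k}\in(\mathbb R/\pi\mathbb Z)^k .$$

Suppose that $\Phi(y)=\Phi(y')$ with $y\ne y'$. Then each $q(y',e^{\mathrm i\omega_a})$ is a real multiple of $q(y,e^{\mathrm i\omega_a})$. Because $q$ is affine, the same holds at every point of the line through $y$ and $y'$. Thus $\Phi$ is constant on that line near $y$, and its Jacobian determinant vanishes at $y$.

It follows that $\Phi$ is injective on the open set where its Jacobian determinant is nonzero. The target has volume $\pi^k$, so a change of variables gives

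$$\int\mathbf 1_{\mathcal S}(B)\,\big|\det[g_l(y,\omega_a)]_{l\in I',\,a\le k}\big|\,dy\le\pi^k.\tag{5}$$

Let $d\mu=(2/\pi)\,d\omega$ on $[0,\pi]$. This measure has mass $2$, and the functions $\sin((t+1)\omega)$ are orthonormal for it. The functions $f_i(\omega)=\sum_t\phi_{i,t}\sin((t+1)\omega)$ are therefore orthonormal, and $Y_j^{(i,l)}=\int f_ig_l\,d\mu$.

By (4), Tonelli's theorem and (5), the integral in the lemma is at most

$$\frac{\pi^k}{k!}\int\big|\det[f_i(\omega_a)]_{i\in I,\,a\le k}\big|\,d\mu^{\otimes k}\le\frac{\pi^k}{k!}\sqrt{2^k\,k!}.$$

The last step is the Cauchy–Schwarz inequality, since (4) shows that the squared determinant has integral $k!$. ∎

*Proof of Proposition 1.* Let $\gamma=\epsilon/(5n^2)$. The Cauchy–Binet formula gives

$$\det(I_n+\gamma^2Y_j^\top Y_j)=\sum_{k\ge0}\gamma^{2k}\sum_{|I|=|I'|=k}\big(\det Y_j[I,I']\big)^2,$$

where the term $k=0$ equals $1$. Bound the square root of this sum by the sum of the square roots. Any $k$ entries of $B$ have conditional density at most $\epsilon^{-k}$ given the others. Lemma 2 therefore yields

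$$\mathbb E\big[\mathbf 1_{\mathcal S}\det(I_n+\gamma^2Y_j^\top Y_j)^{1/2}\big]\le\sum_{k\ge0}\binom nk^2\Big(\frac{\sqrt2\pi\gamma}\epsilon\Big)^k\le e^{\sqrt2\pi/5}\le e .$$

For $X,X'\succeq0$ we have $\det(I+X+X')\le\det(I+X)\det(I+X')$. With Lemma 1 and the AM–GM inequality, this gives

$$e^{J(B,\gamma)}\le\prod_{j=1}^p\det(I_n+\gamma^2Y_j^\top Y_j)^{1/(2p)}\le\frac1p\sum_{j=1}^p\det(I_n+\gamma^2Y_j^\top Y_j)^{1/2}$$

on $\mathcal S$. Taking expectations completes the proof. ∎

### B. Proof of Proposition 2

We may assume that $W=W(B)$ is invertible. Note that $M>1$, because $d\ge1$. Let $R_k=[B,AB,\dots,A^{k-1}B]$. The definition of $W$ gives

$$A_u^kW(A_u^k)^\top=W+ZR_kR_k^\top Z^\top .$$

Taking determinants, we obtain $e^{2kh}=\det(I_n+P(B)R_kR_k^\top)$.

For $X,X'\succeq0$, expansion in exterior powers gives

$$\det(I+XX')=\sum_i\operatorname{tr}(\wedge^iX\,\wedge^iX')\le\sum_i\operatorname{tr}(\wedge^iX)\operatorname{tr}(\wedge^iX')\le\det(I+X)\det(I+X').$$

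Apply this with $X=\gamma^2P(B)$ and $X'=\gamma^{-2}R_kR_k^\top$. The columns of $A^{t-1}B$ have norm at most $M^t$, so Hadamard's inequality gives

$$e^{2kh}\le e^{2pJ(B,\gamma)}\det(I+\gamma^{-2}R_k^\top R_k)\le e^{2pJ(B,\gamma)}\prod_{t=1}^k\Big(\frac{2M^{2t}}{\gamma^2}\Big)^p .$$

With $a=h/p-\log(\sqrt2/\gamma)$, this reads $J(B,\gamma)\ge\sum_{t=1}^k(a-t\log M)$. Optimizing over $k\ge0$,

$$J(B,\gamma)\ge\sum_{t\ge1}[a-t\log M]_+\ge\int_1^\infty[a-t\log M]_+\,dt=\frac{[a-\log M]_+^2}{2\log M}.\qquad∎$$

### C. Proof of Proposition 3

The algorithm uses the same conditional distributions under $B$ and $B_0$, so they cancel in the likelihood ratio. With $w_t=x_{t+1}-Ax_t-B_0u_t$, we get $d\mathbb P_B/d\mathbb P_{B_0}=e^{X-V/2}$, where

$$X=\sigma_w^{-2}\sum_{t<N}w_t^\top(B-B_0)u_t,\qquad V=\sigma_w^{-2}\sum_{t<N}\|(B-B_0)u_t\|^2 .$$

(a) Under Assumption 1 we have $\mathbb E_{B_0}X=0$. Hence $\mathrm{KL}(\mathbb P_{B_0},\mathbb P_B)=\mathbb E_{B_0}V/2\le E\Delta^2/2$.

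By Fubini's theorem, there is a $B\in\mathcal C_n$ within distance $\Delta$ of $B_0$ such that the event "the bank fails at $B$" has $\mathbb P_{B_0}$-probability at least $1/2$. By (2), this event has $\mathbb P_B$-probability at most $\delta$. Data processing and monotonicity of the binary divergence give

$$\mathrm{KL}(\mathbb P_{B_0},\mathbb P_B)\ge\tfrac12\log\frac1{2\delta}+\tfrac12\log\frac1{2(1-\delta)}=\tfrac12\ell(\delta).$$

This proves (a). The argument does not use the meaning of success, so it also applies to switching banks.

(b) The claim is trivial for $J_*\le4$. Otherwise, let $a=\sqrt{J_*}>2$. Successive conditioning gives $\mathbb E_{B_0}e^{aX-a^2V/2}=1$. Since $V\le E\Delta^2\le2$,

$$\mathbb E_{B_0}e^{a(X-V/2)}\le e^{a(a-1)}.$$

Under $\nu\otimes\mathbb P_{B_0}$, the $l$th controller stabilizes $B$ with probability at most $e^{1-J_*}$. By Hölder's inequality, the probability of this event under $\nu(dB)\,\mathbb P_B$ is at most

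$$e^{(1-J_*)(1-1/a)}\,e^{a-1}\le e^{-J_*+2\sqrt{J_*}}.$$

Summing over $l\le L$ proves (b). ∎

### D. Proof of Theorem 1

Consider a cube of side $\epsilon$ inside $\mathcal Q(B_0,\epsilon_0)$. Its points lie within $\Delta=\sqrt{np}\,\epsilon/2$ of its center. Since $5\sqrt2<8$, Propositions 1 and 2 show that one controller stabilizes at most a fraction

$$\exp\Big(1-\frac{[h/p-\log(8Mn^2/\epsilon)]_+^2}{2\log M}\Big)\tag{6}$$

of this cube.

(a) Take the cube centered at $B_0$ with $\epsilon=8Mn^2e^{-\Lambda}$. Then (6) equals $e/(6L)$, so every bank succeeds on less than half of the cube. Proposition 3(a) gives $E\ge4\ell(\delta)/(np\epsilon^2)$, which is the claim.

(b) Tile $\mathcal Q(B_0,\epsilon_0)$ by cubes of side $\epsilon=\epsilon_0/\lceil\epsilon_0\sqrt{npE}\rceil$. Then $E\Delta^2\le1/4$. Also $1/\epsilon\le\sqrt{npE}+1/\epsilon_0$, so (6) is at most $e^{1-J_*}$. Apply Proposition 3(b) to each tile and average. ∎

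### E. Proof of Theorem 2

Write $b_0=ZB_0$ and $W=W(B_0)$. By controllability, each $x\in\mathbb R^d$ equals $C_xb_0$ for a unique matrix $C_x$ that is a polynomial in $A_u$. By the definition of $\kappa$, we have $\|C_x\|\le\kappa\|x\|$. In particular, $\|C_{ZB}-I\|\le1/2$ for $B\in\mathcal C_n$.

*Lower bound.* Since $W(B)=C_{ZB}WC_{ZB}^\top$, each ordered eigenvalue of $W(B)$ is at most $9/4$ times that of $W$. Hence $J(B,\gamma)\ge J(B_0,2\gamma/3)$ on $\mathcal C_n$.

The cube $\mathcal Q(B_0,\theta/\sqrt n)$ lies in $\mathcal C_n$ and within distance $\theta/2$ of $B_0$. By Proposition 1, one controller stabilizes at most a fraction $e^{1-J_0}$ of it, where $J_0=J(B_0,\theta/(8n^{5/2}))$.

Suppose that (2) holds with $6L\le e^{J_0}$. Proposition 3(a) then gives $E\ge4\ell(\delta)/\theta^2$. For $\delta\le1/8$ we have $\ell(\delta)\ge\frac13\log(1/\delta)\ge E\theta^2/3$. Thus $E\ge4E/3$, a contradiction.

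*Upper bound.* The product $x\star y=C_xy$ makes $\mathbb R^d$ a commutative algebra with unit $b_0$. Let $\operatorname{Exp}$ and $\operatorname{Log}$ denote the usual power series in this algebra. We construct the bank from a grid in logarithmic coordinates.

*Step 1: a submultiplicative norm.* Put $|x|_*=(\Gamma x^\top W^{-1}x)^{1/2}$ and

$$f_x(z)=\sum_{t\ge1}z^t\,(A_u^{-t}b_0)^\top W^{-1}x .$$

Let $\|\cdot\|_2$ denote the $\ell_2$ norm of the Taylor coefficients. The definition of $W$ gives $\|f_x\|_2^2=x^\top W^{-1}x$ and $f_x(A_u^{-1})b_0=x$. In particular, $C_x=f_x(A_u^{-1})$.

Let $a_i=1/\lambda_i$. The function $f_x(z)/z$ is a polynomial of degree less than $d$ divided by $\prod_i(1-a_iz)$. The space of such functions has the orthonormal Takenaka–Malmquist basis [16]

$$\frac{\sqrt{1-|a_i|^2}}{1-a_iz}\prod_{l<i}\frac{z-\bar a_l}{1-a_lz},\qquad i=1,\dots,d .$$

On $|z|\le1$, the squared moduli of these functions sum to at most $\Gamma$. The Cauchy–Schwarz inequality therefore gives

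$$|f_x(z)|\le|x|_*\qquad(|z|\le1).\tag{7}$$

Now $x\star y=(f_xf_y)(A_u^{-1})b_0$, so the negated coefficients of $f_xf_y$ form a feasible input in (3). The minimum-energy property and (7) give

$$|x\star y|_*\le\sqrt\Gamma\,\|f_xf_y\|_2\le|x|_*|y|_* .$$

*Step 2: the set covered by one gain.* Let $K_0=-b_0^\top A_u^{-\top}W^{-1}$. The identity $A_uWA_u^\top=W+b_0b_0^\top$ gives $A_u+b_0K_0=WA_u^{-\top}W^{-1}$, which is stable. By the matrix determinant lemma,

$$\det\big(I-z(A_u+(b_0+x)K_0)\big)=\det(I-zA_u^{-1})\,(1+f_x(z)).$$

In view of (7), $K_0$ stabilizes $(A_u,b_0+x)$ whenever $|x|_*<1$.

If $|x-y|_*\le1/2$, then $|\operatorname{Exp}(x-y)-b_0|_*\le e^{1/2}-1<1$. So $K_0$ stabilizes $(A_u,\operatorname{Exp}(x-y))$. The invertible matrix $C_{\operatorname{Exp}y}$ commutes with $A_u$. Conjugating by it shows that $K_y=K_0C_{\operatorname{Exp}y}^{-1}$ stabilizes $(A_u,\operatorname{Exp}x)$.

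If $ZB=\operatorname{Exp}x$, then $K_yZ$ stabilizes $(A,B)$. Indeed, the closed loop agrees with $A$ on the stable invariant subspace $\ker Z$, and it acts as $A_u+ZBK_y$ on the quotient.

*Step 3: estimation and covering.* With $u_t=\sigma_u$, the vector $(N\sigma_u)^{-1}\sum_{t<N}(x_{t+1}-Ax_t)$ has law $\mathcal N(B,I_n/E)$. Let $\hat B$ be its projection onto the ball $\mathcal C_n$. A standard Gaussian vector has norm at most $\sqrt n+\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$ [14]. Also, $\mathcal C_n$ has diameter $1/\kappa$. Hence, with probability at least $1-\delta$,

$$\|\hat B-B\|\le3\sqrt n\,\theta.\tag{8}$$

For $\|x\|,\|y\|\le1/(2\kappa)$ we have $\|x^{\star k}-y^{\star k}\|\le k2^{1-k}\|x-y\|$. Thus $\operatorname{Log}$ is $2$-Lipschitz on $Z\mathcal C_n$. On the event (8), the point $\operatorname{Log}(ZB)$ is within $6\sqrt n\,\theta$ of $\operatorname{Log}(Z\hat B)$.

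Work in an orthonormal eigenbasis of $W^{-1}$, with eigenvalues $\mu_i$. Cover the cube of side $12\sqrt n\,\theta$ centered at $\operatorname{Log}(Z\hat B)$ by boxes with sides $(n\Gamma\mu_i)^{-1/2}$. Every point of a box is within $|\cdot|_*$-distance $1/2$ of its center. Return the gains $K_yZ$, where $y$ ranges over the centers.

By Step 2, this bank succeeds on the event (8). Since $\lceil t\rceil\le\sqrt{1+4t^2}$ for $t>0$, its size is

$$\prod_{i\le d}\big\lceil12n\theta\sqrt{\Gamma\mu_i}\big\rceil\le\exp J\big(B_0,24n\sqrt\Gamma\,\theta\big).\qquad∎$$

### F. Proof of Theorem 3

Let $B=B_0/\zeta$ with $\zeta$ uniform on $[1,1+\epsilon]$. Then $\|B-B_0\|\le\epsilon\|B_0\|$. Fix a switching bank and put

$$V_t(B)=\sum_{l\le L}|\det(A+BK_{t,l})|^{-1},\qquad a=1-1/h\in(0,1).$$

For any gain $K$,

$$|\det(A+BK)|=e^h|1+KA^{-1}B_0/\zeta|\ge\tfrac12e^h|\zeta+KA^{-1}B_0|.$$

For every real $y$, we have $\mathbb E|\zeta+y|^{-a}\le(2/\epsilon)^a/(1-a)$, since the integral is largest when the singularity is at the midpoint of the interval. By subadditivity of $x\mapsto x^a$,

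$$\mathbb E V_t^a\le Lh\Big(\frac{4e^{-h}}\epsilon\Big)^{a}\le\frac{4eLhe^{-h}}\epsilon=\frac{4e}{22}<\frac12.\tag{9}$$

The second inequality uses $(\epsilon e^h/4)^{1/h}\le e$. In particular, almost surely all $V_t(B)$ are finite.

Suppose that the bank succeeds at such a $B$. Then there is a ball $\mathcal B$ such that the set $\Omega$ of initial states that can be kept in $\mathcal B$ has positive volume. For each $T$, the set $\Omega$ is covered by the preimages of $\mathcal B$ under the $L^T$ possible affine $T$-step maps. Therefore

$$0<\frac{\operatorname{vol}\Omega}{\operatorname{vol}\mathcal B}\le\prod_{t<T}V_t(B).$$

The AM–GM inequality now gives $\liminf_T\frac1T\sum_{t<T}V_t(B)^a\ge1$. By Fatou's lemma and (9), the bank succeeds on a set of probability at most $1/2$. Proposition 3(a) with $\Delta=\epsilon\|B_0\|$ completes the proof. ∎

### G. Proofs of the Corollaries

*Proof of Corollary 1.* The vector $g=(1,v/r,\dots,(v/r)^{n-1})^\top$ satisfies $g^\top A=rg^\top$ and $g^\top B(b)=b+\beta$. Hence

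$$P(B(b))=\frac{r^2-1}{(b+\beta)^2}\,gg^\top .$$

Lemmas 1 and 2 with $d=k=1$ show that every controller satisfies

$$\int_0^\infty\mathbf 1_{\mathcal S}(B(b))\,\frac{db}{b+\beta}\le\frac{\sqrt2\pi}{\sqrt{r^2-1}}<\frac c2 .$$

The measure $db/(b+\beta)$ gives mass $cL$ to $[0,\beta(e^{cL}-1)]$. Every bank therefore covers at most half of this mass. Proposition 3(a) with $B_0=B(0)$ and $\Delta=\beta e^{cL}$ gives the lower bound.

For $\hat b\ge0$, consider the gain $-rg^\top/(\hat b+\beta)$. The closed loop is nilpotent on $\ker g^\top$, and its remaining eigenvalue is $r(\hat b-b)/(\hat b+\beta)$. It is therefore stable if $|\hat b-b|<\beta/r=(v/r)^n$.

The constant input gives an estimate of $b$ with law $\mathcal N(b,1/E)$. Let $\hat b$ be its positive part. The failure probability is then at most $\exp(-E(v/r)^{2n}/2)$, which proves the converse.

The same gain stabilizes every $b$ with $1\le(b+\beta)/(\hat b+\beta)<1+1/r$. A geometric grid of values $\hat b+\beta$ thus proves Remark 1. ∎

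*Proof of Corollary 2.* Take $Z=I_n$ and $B_0=e_1$. The matrix $C_x$ is the circulant with first column $x$, so we may take $\kappa=\sqrt n$. Also $\Gamma=n(r+1)/(r-1)$, and $P(B_0)$ has eigenvalues $(1-r^{-2n})r^{2j}$ for $1\le j\le n$.

(a) Both scales $\gamma$ in Theorem 2 satisfy $\log\gamma=-\alpha n\log r+O(\log n)$. For such $\gamma$,

$$J(B_0,\gamma)=\sum_{j=1}^n[j-\alpha n]_+\log r+O(n\log n)=\tfrac12(1-\alpha)^2n^2\log r+O(n\log n).$$

(b) For the upper bound, apply Theorem 1(b) with $\epsilon_0=1/n$ and $M=r$, which is valid for large $n$. For the lower bound, return a uniformly random member of the bank constructed in Appendix E. Its constant input satisfies Assumption 2.

(c) If $22Lhe^{-h}>1/(2\sqrt n)$, then $L\ge r^n/\mathrm{poly}(n)$. Otherwise Theorem 3 applies and gives $L\ge r^n\sqrt{\ell(\delta)/E}/(22h)$. This proves the lower bound.

For the upper bound, let $K_B=-re_n^\top C_B^{-1}$, and let $\hat B$ be the estimate from Appendix E. Since $\|C_B^{-1}\|\le2$ on $\mathcal C_n$, the event (8) implies $\|K_B-K_{\hat B}\|\le12rn\theta$. Put $\eta=r^{1-n}/\sqrt n$, and return the gains

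$$K_{\hat B}+k\eta e_i^\top,\qquad1\le i\le n,\quad k\in\mathbb Z,\quad|k|\le\lceil12n^2r^n\theta\rceil .$$

There are at most $3n+24n^3r^n\theta$ of them.

At time $t$, choose $i$ to maximize $|x_t^{(i)}|$. On the event (8),

$$|(K_B-K_{\hat B})x_t|\le12rn^{3/2}\theta\,|x_t^{(i)}|=12n^2r^n\theta\,\eta\,|x_t^{(i)}|.$$

Hence some admissible $k$ makes the error $\varepsilon_t=u_t-K_Bx_t$ satisfy $|\varepsilon_t|\le\eta\|x_t\|/2$.

In the coordinates $y_t=C_B^{-1}x_t$, the noise-free dynamics are $y_{t+1}^{(1)}=\varepsilon_t$ and $y_{t+1}^{(j)}=ry_t^{(j-1)}$ for $j\ge2$. Since $\|C_B\|\le3/2$, for $t\ge n$ we get

$$|\varepsilon_t|\le\tfrac34\eta\|y_t\|\le\tfrac34\eta\sqrt n\,r^{n-1}\max_{1\le j\le n}|\varepsilon_{t-j}|=\tfrac34\max_{1\le j\le n}|\varepsilon_{t-j}| .$$

Thus $\varepsilon_t$ and $x_t$ tend to zero from every initial state, and the switching bank succeeds. ∎
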